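# Online Switching Control Requires Incremental Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervisor controls a known nonlinear plant by selecting one of $N$ stabilizing controllers at each time step. Existing regret bounds assume that the benchmark controllers are also incrementally stable, so that the transient caused by a switch dies out. We prove that this assumption is necessary for generic real-analytic plants with additive disturbances. The minimax regret has a sharp threshold, located at the disturbance level where some candidate loses incremental exponential stability. Below the threshold, the regret over a horizon $T$ is $\Theta(\sqrt T)$. Above it, there is an initial state from which every supervisor that keeps the state bounded has regret $\Omega(T)$. The linear bound holds for quadratic tracking costs, even when all disturbances are known in advance. We also give an algorithm that needs no incremental stability and has regret $O(\sqrt{T\log N})$ against a robust version of each candidate's cost.

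## 1. Introduction

This paper asks when a supervisor that switches among stabilizing controllers can perform almost as well as the best of them. Supervisory control has long provided switching rules that ensure stability (Hespanha et al., 2003). Online switching control adds a finite-time performance requirement, namely small regret against the best candidate in hindsight.

Under bandit feedback, Li et al. (2023) obtained regret $\widetilde O(N^{1/3}T^{2/3})$. For known dynamics and revealed cost functions, Nakamura et al. (2026) obtained $O(\sqrt{T\log N})$ with a uniformly bounded state. Both results require the benchmark controllers to be incrementally exponentially stable. Similar forgetting conditions appear in Abbasi-Yadkori et al. (2013) and Lin et al. (2023). For linear plants, the requirement follows from stability. For nonlinear plants it is a real restriction, and it can fail for a pendulum under stabilizing proportional control.

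It has been unclear whether the restriction is needed. A supervisor that knows the plant need not wait for a transient to decay, since it could use further switches to steer the state onto the desired trajectory. Emek et al. (2020) showed that an ability to chase trajectories in this way suffices for low regret. The impossibility results of that paper and of Arora et al. (2012) use specially built environments, so they do not decide the matter for a given plant.

The closest converse is due to Xu (2026), who characterizes regret for linear plants with unrestricted inputs. Stability is unnecessary in that setting. Karapetyan et al. (2023) and Nonhoff and Müller (2023) relate regret to the stability of the learner's own closed loop. Pfrommer et al. (2025) characterize incremental stability through the regularity of value functions.

Our main result is a converse for nonlinear switching control that applies to each plant individually. Under a generic nondegeneracy condition, sublinear regret at one disturbance level forces every candidate to be incrementally stable at every smaller level. Apart from countably many values of the plant gain, this gives a sharp transition from $\Theta(\sqrt T)$ to $\Theta(T)$. To our knowledge, it is the first characterization of no-regret switching control for a generic class of nonlinear plants.

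The reason is that switching becomes irreversible. We construct one disturbance sequence under which no switching signal that leaves a certain candidate can track its trajectory again. Small random perturbations rotate any tracking error into an expanding direction, an idea from the theory of Lyapunov exponents (Ledrappier and Young, 1991). A counting argument, in the spirit of data-rate theorems (Nair and Evans, 2004), then shows that there are too few sparse switching signals to cancel the expansion.

**Organization:** Section 2 states the problem. Section 3 gives an algorithm that does not assume incremental stability. Section 4 presents the threshold theorem, and Section 5 proves the irreversibility result behind it. Section 6 computes the threshold in an example, and Section 7 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $DG$ for the Jacobian of $G$. Constants in asymptotic notation may depend on the plant, the candidates, the initial state, and the bounds on disturbances, states and costs. They do not depend on $T$.

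## 2. Problem Formulation

Consider the plant
$$
x_{t+1}=g(x_t,u_t)+w_t,\qquad x_t,w_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,
$$
with candidate controllers $\pi_i$, $i\in\mathcal P:=\{1,\dots,N\}$, where $N\ge2$. The closed-loop maps are $G_i(x):=g(x,\pi_i(x))$.

At time $t$, a possibly randomized supervisor observes $x_t$, selects $I_t\in\mathcal P$, and applies $u_t=\pi_{I_t}(x_t)$. It then observes the cost function $c_t$. The map $g$ is known, so past disturbances can be recovered from the states.

Let $x_t^{(i)}$ be the trajectory of the fixed candidate $\pi_i$ from the same initial state and under the same disturbances. The regret is
$$
\mathrm{Reg}_T:=\mathbb E\Big[\sum_{t<T}c_t(x_t,u_t)\Big]-\min_{i\in\mathcal P}J_i,
\qquad J_i:=\sum_{t<T}c_t\big(x_t^{(i)},\pi_i(x_t^{(i)})\big).
$$
As in Nakamura et al. (2026), boundedness of the state is part of the control objective. We call a supervisor *stable* if $\|x_t\|\le X$ almost surely, for some $X$ independent of $t$, $T$ and the environment.

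**Assumption 1 (Environment).** The disturbances and costs are fixed in advance, and $\|w_t\|\le W$ for a known $W>0$. For known $L_1,L_2>0$ and every $R>0$, each $c_t$ is $(L_1R+L_2)$-Lipschitz on $\{\|x\|\le R,\ \|u\|\le R\}$.

A *level-$W$ trajectory* of $\pi_i$ is a sequence $z$ with $\|z_{t+1}-G_i(z_t)\|\le W$ for all $t$.

**Assumption 2 (Stabilizing candidates).** Each $\pi_i$ is locally Lipschitz and exponentially input-to-state stable. That is, there are known $\kappa\ge1$, $\rho\in(0,1)$ and $\beta>0$ such that, for every level $W\ge0$, all level-$W$ trajectories satisfy $\|z_t\|\le\kappa\rho^t\|z_0\|+\beta W$.

**Definition 1 (Incremental stability).** A candidate is *incrementally exponentially stable* (δ-ES) at level $W$ if, for every $R>0$, there are $\kappa_\delta\ge1$ and $\rho_\delta\in(0,1)$ such that
$$
\|z_t-z'_t\|\le\kappa_\delta\rho_\delta^{\,t}\,\|z_0-z_0'\|,\qquad t\ge0,
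$$
whenever $\|z_0\|,\|z_0'\|\le R$ and both trajectories are driven by the same disturbances of norm at most $W$. It is *incrementally stable* (δ-S) at level $W$ if this holds with $\rho_\delta=1$.

Define the Jacobian product
$$
D_i(z;s,t):=DG_i(z_{t-1})\cdots DG_i(z_s).
$$
For smooth $G_i$, differentiation and the mean value theorem show that Definition 1 is equivalent to a bound $\|D_i(z;0,t)\|\le\kappa_\delta\rho_\delta^t$ on every bounded set of initial states. The two stability margins of the pool are
$$
\begin{aligned}
W^*&:=\sup\{W:\text{every candidate is δ-ES at level }W\},\\
W^\dagger&:=\sup\{W:\text{every candidate is δ-S at level }W\}.
\end{aligned}
$$
Either margin may be infinite.

**Assumption 3 (Nondegeneracy).** The maps $G_i$ are real analytic on $\mathbb R^n$, and the following hold.

(a) There is $d\ge1$ such that, for each $i$ and all nonzero $a,v\in\mathbb R^n$, some points $y_1,\dots,y_d$ satisfy $a^\top DG_i(y_d)\cdots DG_i(y_1)v\ne0$.

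(b) If $G_j(\cdot+e)\equiv G_i$, then $j=i$ and $e=0$.

The points in (a) need not form a trajectory. For $n=1$, condition (a) says only that $G_i$ is nonconstant. Some assumption of this kind is needed. Incremental instability is harmless if it is confined to a decoupled subsystem that no controller affects, or if all candidates coincide.

Assumption 3 is generic, as the following proposition shows. Its proof is in Appendix A.

**Proposition 1.** Let $G_1,\dots,G_N$ be distinct and analytic. Let $\phi:\mathbb R^n\to\mathbb R^p$, $p\ge2n$, have linearly independent analytic components that vanish at infinity. Then the plant $g(x,u)+\Theta\phi(x)$ satisfies Assumption 3 for Lebesgue-almost every $\Theta\in\mathbb R^{n\times p}$.

## 3. Algorithm Design

We first show what can be guaranteed under Assumptions 1 and 2 alone.

### 3.1 Restart Costs

Fix an integer $\tau$ with $\kappa\rho^\tau\le1/2$, and allow switches only at multiples of $\tau$. By induction, the state has norm at most $X_0:=\max\{\|x_0\|,2\beta W\}$ at those times. It has norm at most $X:=\kappa X_0+\beta W$ at all times.

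There are $H:=\lceil T/\tau\rceil$ epochs of length $\tau$, where we set $c_t=0$ for $t\ge T$. Let $h_i(k,k')$ be the largest cost that $\pi_i$ incurs in epochs $k,\dots,k'-1$ under the realized disturbances, over all states of norm at most $X_0$ at time $k\tau$. For $\lambda\ge0$, define
$$
\Phi_0^{(i)}:=0,\qquad
\Phi_{k'}^{(i)}:=\max_{0\le k<k'}\big\{\Phi_k^{(i)}+h_i(k,k')-\lambda\,\mathbb I[k>0]\big\}. \tag{1}
$$
Thus $\Phi_H^{(i)}$ is the cost of $\pi_i$ when an opponent chooses the initial state and may reset the state between epochs, at price $\lambda$ per reset. We call it the *restart cost*. It can be evaluated online, although this requires a nonconvex maximization.

By Assumption 1, the cost of epoch $k$ lies in an interval $[m_k,m_k+\Delta]$ for all candidates and all starting states of norm at most $X_0$. Here $\Delta$ is a known constant. The increments
$$
\ell_k^{(i)}:=\Phi_{k+1}^{(i)}-\Phi_k^{(i)}
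$$
lie in the same interval. This is immediate for $k=0$. For $k\ge1$, passing from $k'=k$ to $k'=k+1$ increases each existing term in (1) by an amount in that interval. The one new term is at most $\Phi_k^{(i)}+m_k+\Delta$.

### 3.2 Lazy Hedge on Restart Costs

The algorithm selects one candidate per epoch by running Hedge with lazy sampling on the losses $\ell_k^{(i)}$. We use the following guarantee from Nakamura et al. (2026, Section 3); see also Geulen et al. (2010). For $H$ loss vectors fixed in advance, each with range at most $\Delta$, the method with learning rate $\eta$ has expected regret at most $(\log N)/\eta+\eta H\Delta^2/8$. It switches at most $\eta H\Delta/4$ times in expectation.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. With $\eta=\sqrt{8\log N/(H\Delta(\Delta+2\lambda))}$, the algorithm is stable and satisfies
$$
\mathbb E\Big[\sum_{t<T}c_t(x_t,u_t)\Big]\le\min_{i\in\mathcal P}\Phi_H^{(i)}+\sqrt{\tfrac12H\Delta(\Delta+2\lambda)\log N}.
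$$

*Proof.* Consider a maximal run of epochs $k,\dots,k'-1$ in which $\pi_i$ is used. By (1), its cost is at most
$$
h_i(k,k')\le\Phi_{k'}^{(i)}-\Phi_k^{(i)}+\lambda\,\mathbb I[k>0].
$$
The total cost is therefore at most the sum of the selected losses plus $\lambda$ per switch. The losses do not depend on the selections, so the guarantee above applies. Substituting $\eta$ gives the claim. ∎

Two cases show what the restart cost measures.

- **δ-ES candidates.** Let $L_c$ be a Lipschitz constant of $x\mapsto c_t(x,\pi_i(x))$ on $\{\|x\|\le X\}$. If $\pi_i$ is δ-ES, then $h_i(k,k')$ exceeds the cost of $x^{(i)}$ on the same epochs by at most $\lambda_0:=2X_0L_c\kappa_\delta/(1-\rho_\delta)$. Hence
$$
\Phi_H^{(i)}\le J_i+\lambda\qquad\text{for }\lambda\ge\lambda_0. \tag{2}
$$
This recovers the rate of Nakamura et al. (2026).

- **Dissipative candidates.** Suppose that $\pi_i$ satisfies a dissipation inequality (Willems, 1972)
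$$
c_t(x,\pi_i(x))+S(G_i(x)+w_t)-S(x)\le q_t\qquad(\|x\|\le X),
$$
where the storage function $S$ varies by at most $\lambda$ on that ball. Telescoping gives $\Phi_H^{(i)}\le\sum_{t<T}q_t+\lambda$. The algorithm competes with every such certificate without knowing it.

## 4. Regret Threshold

Our main result shows that restart costs cannot be replaced by true costs once incremental stability is lost.

**Theorem 2.** Suppose that Assumptions 1–3 hold. Then $0<W^*\le W^\dagger$, and the following statements hold.

1. If $W<W^*$, then from every initial state some stable supervisor has regret $O(\sqrt{T\log N})$, and every stable supervisor has worst-case regret $\Omega(\sqrt T)$.
2. If $W>W^\dagger$, then from some initial state every stable supervisor has worst-case regret $\Omega(T)$. This holds for one fixed disturbance sequence known to the supervisor. For each $T$, only two cost sequences are needed, both of the form $\mu\|x-x_t^{\rm ref}\|^2$.
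3. Among the gains $\gamma>0$ for which the plant $\gamma g$ satisfies Assumption 2, all but countably many have $W^*=W^\dagger$.

Scaling by $\gamma$ preserves Assumption 3. Part 3 therefore says that, generically, parts 1 and 2 cover every disturbance level except the critical one. Part 2 also applies under bandit feedback and to unknown plants, since the supervisor then has less information.

Part 2 follows from a statement that involves no learning. We say that a signal $\sigma=(\sigma_t)$ with values in $\mathcal P$ *leaves $\pi_1$ before time $s$* if $\sigma_t\ne1$ for some $t<s$. By convention, $\sigma_0$ is replaced by $1$ if $G_{\sigma_0}(x_0)=G_1(x_0)$.

**Theorem 3 (Irreversibility).** Suppose that Assumptions 2 and 3 hold. Let $0\le W'<W$, and let $\mathcal X_0\subset\mathbb R^n$ be bounded. Suppose that
$$
\sup\|D_1(z;s,t)\|=\infty, \tag{3}
$$
where the supremum is over $0\le s<t$ and all level-$W'$ trajectories of $\pi_1$ with $z_0\in\mathcal X_0$.

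Then there are $x_0\in\mathcal X_0$ and an infinite disturbance sequence with $\|w_t\|\le W$ that have the following property. For every $X$, there is $c>0$ such that, for all sufficiently large $T$, **every** switching signal that leaves $\pi_1$ before time $cT$ and satisfies $\max_{t<T}\|x_t\|\le X$ has
$$
\sum_{cT\le t<T}\|x_t-x_t^{(1)}\|^2\ge cT. \tag{4}
$$

The signal in Theorem 3 may be chosen with hindsight and may switch arbitrarily often.

*Proof of Theorem 2.* The upper bound in part 1 follows from Theorem 1 and (2). Appendix D proves the lower bound in part 1, the inequalities $0<W^*\le W^\dagger$, and part 3. Here we prove part 2.

Choose $W'\in(W^\dagger,W)$. Some candidate, say $\pi_1$, is not δ-S at level $W'$, so (3) holds for some ball $\mathcal X_0$. Take $x_0$ and the disturbances from Theorem 3.

Given a stable supervisor, let $X\ge1$ bound its states and those of $x^{(1)}$ and $x^{(2)}$. Let $c$ be the corresponding constant, and put $T_1:=\lfloor cT/(16X^2)\rfloor$. Consider two references:
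$$
\text{(A)}\quad x_t^{\rm ref}=x_t^{(2)}\ \text{ for all }t,
\qquad\qquad
\text{(B)}\quad x_t^{\rm ref}=\begin{cases}x_t^{(2)},&t<T_1,\\ x_t^{(1)},&t\ge T_1.\end{cases}
$$
For a small constant $\mu>0$, the costs $\mu\|x-x_t^{\rm ref}\|^2$ satisfy Assumption 1. Let $p$ be the probability that the supervisor does not leave $\pi_1$ before $T_1$. This probability is the same under (A) and (B).

Suppose that $p\ge1/2$. Under (A), we have $J_2=0$. Applying (4) with horizon $T_1$ to the constant signal $2$ gives
$$
\sum_{t<T_1}\|x_t^{(1)}-x_t^{(2)}\|^2\ge cT_1.
$$
The regret is therefore at least $\mu cT_1/2$.

Suppose instead that $p<1/2$. Under (B), we have $J_1\le4\mu X^2T_1\le\mu cT/4$. With probability at least $1/2$, the supervisor leaves $\pi_1$ before $T_1\le cT$. By (4), it then pays at least $\mu cT$. The regret is therefore at least $\mu cT/4$.

Both bounds are linear in $T$. ∎

## 5. Irreversibility of Switching

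This section proves Theorem 3. Write $G:=G_1$. Let $\mathcal D$ be a closed ball about the origin that contains every level-$W'$ trajectory of $\pi_1$ from $\mathcal X_0$. Let $\mathcal D^+$ be the concentric ball whose radius is larger by $2$, and let $L\ge1$ bound every $\|DG_j\|$ on $\mathcal D^+$. Set
$$
r:=\min\{1,\ (W-W')/(2+L)\}.
$$

### 5.1 An Expanding Loop

The first lemma is a standard consequence of analyticity. Appendix B gives a proof.

**Lemma 1 (Small values).** Let $F(z,\xi)$ be a vector-valued real-analytic function on a product of Euclidean spaces. Let $Z$ be a compact set such that $F(z,\cdot)\not\equiv0$ for every $z\in Z$. If $\xi$ has a bounded density with compact support, then $\sup_{z\in Z}\mathbb E\|F(z,\xi)\|^{-\theta}<\infty$ for all sufficiently small $\theta>0$.

Let $\xi_1,\dots,\xi_d$ be independent and uniform on the ball of radius $r$. Lemma 1, Assumption 3(a) and Jensen's inequality give $\theta_0>0$ and $C_0\ge1$ such that
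$$
\mathbb E\,\big|a^\top DG(z_d+\xi_d)\cdots DG(z_1+\xi_1)v\big|^{-\theta}\le C_0^\theta \tag{5}
$$
for all $\theta\in(0,\theta_0]$, all unit vectors $a,v$, and all $z_1,\dots,z_d\in\mathcal D$. In words, $d$ random steps align any vector with any direction, at a price $C_0$.

The next lemma provides a loop whose expansion exceeds this price. It is proved in Appendix C.

**Lemma 2 (Loop).** For every $M>1$, there are integers $s_0\ge1$ and $K>d$ and a level-$(W'+r)$ trajectory $\bar x$ of $\pi_1$ in $\mathcal D$ such that:

- $\bar x_0\in\mathcal X_0$;
- $\bar x$ is $K$-periodic from time $s_0$ on;
- $\|D_1(\bar x;s_0+d,s_0+K)\|\ge M$.

Apply Lemma 2 with $M=8C_0$, and set $x_0:=\bar x_0$. By continuity, there is $r'\in(0,r]$ such that the product in the last item has norm at least $4C_0$ whenever each of its points is moved by at most $r'$.

### 5.2 Randomizing the Loop

Put $s_b:=s_0+bK$, and call $\{s_b,\dots,s_{b+1}-1\}$ *block* $b$. Let $\xi_0=0$. For $t\ge1$, draw $\xi_t$ independently and uniformly from a ball about the origin. Its radius is $r'$ in the last $K-d$ steps of each block, and $r$ otherwise. Define
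$$
y_t:=\bar x_t+\xi_t,\qquad w_t:=y_{t+1}-G(y_t).
$$
Then $\|w_t\|\le(W'+r)+r+Lr\le W$, and $x_t^{(1)}=y_t$. We show that almost every realization has the property in Theorem 3.

For a deterministic signal $\sigma$, the error $e_t:=x_t-y_t$ satisfies
$$
e_0=0,\qquad e_{t+1}=G_{\sigma_t}(y_t+e_t)-G(y_t). \tag{6}
$$
In particular, $e_t$ depends only on $\xi_1,\dots,\xi_{t-1}$.

It suffices to treat one integer $X$, because the law of the disturbances does not depend on $X$. Choose $R\ge1$ such that $\|x_t\|\le X$ implies $\|e_t\|\le R$.

**Lemma 3 (One step).** There are $\theta_1\in(0,\theta_0]$ and $C_1\ge1$ such that, for all $t\ge1$ and $\vartheta\in(0,\theta_1]$,
$$
\mathbb E\|G_j(y_t+e)-G(y_t)\|^{-\vartheta}\le C_1\qquad(j\ne1,\ \|e\|\le R), \tag{7}
$$
$$
\mathbb E\|G_j(y_t+e)-G(y_t)\|^{-\vartheta}\le C_1\|e\|^{-\vartheta}\qquad(j\in\mathcal P,\ 0<\|e\|\le R). \tag{8}
$$

*Proof.* For $j\ne1$, apply Lemma 1 to $G_j(z+\xi+e)-G(z+\xi)$, with parameters $z\in\mathcal D$ and $\|e\|\le R$. By Assumption 3(b), this function is not identically zero in $\xi$. We obtain (7), and also (8) for $j\ne1$ because $\|e\|\le R$.

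For $j=1$, write $e=sv$ with $\|v\|=1$, and apply Lemma 1 to
$$
\int_0^1DG(z+\xi+\zeta sv)\,v\,d\zeta,\qquad z\in\mathcal D,\quad s\in[0,R],\quad\|v\|=1.
$$
For $s>0$, this equals $(G(z+\xi+e)-G(z+\xi))/s$, which is not identically zero by Assumption 3(b). For $s=0$, it is not identically zero by Assumption 3(a).

Only two noise radii occur, so a common exponent and constant can be chosen. Jensen's inequality extends the bounds to smaller exponents. ∎

Fix $\theta:=\theta_1/2$. Lemma 3 limits how much a single step can shrink the error. The next lemma shows that small errors grow while $\pi_1$ is used.

**Lemma 4 (One block).** There is $\delta\in(0,1]$ with the following property. If $\sigma\equiv1$ on block $b$ and $0<\|e_{s_b}\|\le\delta$, then
$$
\mathbb E\big[\|e_{s_{b+1}}\|^{-\theta}\,\big|\,\xi_t,\ t<s_b\big]\le2^{-\theta}\|e_{s_b}\|^{-\theta}.
$$

*Proof.* Condition on the noise before $s_b$, and define
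$$
v:=\frac{e_{s_b}}{\|e_{s_b}\|},\qquad Y:=\frac{\|e_{s_{b+1}}\|}{\|e_{s_b}\|},\qquad Y_0:=\|PAv\|,
$$
where $A:=D_1(y;s_b,s_b+d)$ and $P:=D_1(y;s_b+d,s_{b+1})$.

The matrices $A$ and $P$ are independent, and $\|P\|\ge4C_0$. If $a$ is a top right singular vector of $P$, then $Y_0\ge4C_0|a^\top Av|$. Conditioning on $P$ and using (5) gives
$$
\mathbb E\,Y_0^{-\theta}\le4^{-\theta}.
$$
By Markov's inequality, $\mathbb P[Y_0<\sqrt\delta]\le\delta^{\theta/2}$.

Take $\delta\le L^{-K}$, so that the error has norm at most $1$ throughout the block. Taylor's theorem gives $|Y-Y_0|\le C\delta$, with $C$ independent of $\delta$, $b$, $v$ and the noise. Applying (8) $K$ times gives $\mathbb E\,Y^{-2\theta}\le C_1^K$.

Split according to whether $Y_0\ge\sqrt\delta$, and use the Cauchy–Schwarz inequality on the complement. For $C\sqrt\delta<1$, this gives
$$
\mathbb E\,Y^{-\theta}\le(1-C\sqrt\delta)^{-\theta}4^{-\theta}+C_1^{K/2}\delta^{\theta/4}.
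$$
The right side is at most $2^{-\theta}$ for small $\delta$. ∎

### 5.3 Counting Switching Signals

We now pass from one signal to all signals. Enlarge $C_1$ so that it exceeds $\|G_j(x_0)-G(x_0)\|^{-\theta}$ whenever this difference is nonzero.

Let $\mathsf h$ be the binary entropy in nats. Choose $\alpha\in(0,1/4)$ small enough that
$$
\mathsf h(\alpha)+2\alpha K\log(NC_1)<(1-2\alpha)\,\theta\log2. \tag{9}
$$
For a large integer $B$, put $B_0:=\lceil\alpha B\rceil$. Call block $b$ *quiet* for a signal $\sigma$ if $\sigma\equiv1$ on it and $\|e_{s_b}\|\le\delta$.

**Step 1: Every signal has many blocks that are not quiet.** Let $\mathcal E_B$ be the event that some signal on $[0,s_B)$ has all of the following properties:

- it leaves $\pi_1$ before $s_{B_0}$;
- it satisfies $\|e_t\|\le R$ for all $t\le s_B$;
- at most $B_0$ of the blocks $B_0,\dots,B-1$ are not quiet for it.

For such a signal, there is a set $\mathcal B\subset\{0,\dots,B-1\}$ of size $2B_0$ that contains the first $B_0$ blocks and every block that is not quiet. The signal equals $1$ on the remaining blocks. The number of possible pairs $(\mathcal B,\sigma)$ is therefore at most
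$$
\binom B{B_0}N^{\,s_0+2B_0K}.
$$

Fix one such pair, and let $t^*<s_{B_0}$ be the first time with $\sigma_{t^*}\ne1$. Consider the constraints
$$
\|e_t\|\le R\quad(t\le s_B),\qquad\|e_{s_b}\|\le\delta\quad(b<B,\ b\notin\mathcal B). \tag{10}
$$
For $t>t^*$, let $V_t:=\|e_t\|^{-\theta}$ if the constraints have held through time $t$, and $V_t:=0$ otherwise.

Since $e_{t^*}=0$, we have $\mathbb EV_{t^*+1}\le C_1$. This follows from (7) if $t^*\ge1$, and from the enlargement of $C_1$ if $t^*=0$. By (8), every later step multiplies $\mathbb EV_t$ by at most $C_1$. In particular, $V_t$ is finite almost surely. By Lemma 4, every block outside $\mathcal B$ multiplies $\mathbb EV_t$ by at most $2^{-\theta}$. Hence
$$
\mathbb EV_{s_B}\le C_1^{\,s_0+2B_0K}\,2^{-\theta(B-2B_0)}.
$$
When (10) holds, $V_{s_B}\ge R^{-\theta}$. Markov's inequality and a union bound give
$$
\mathbb P[\mathcal E_B]\le R^\theta\binom B{B_0}(NC_1)^{s_0+2B_0K}\,2^{-\theta(B-2B_0)}.
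$$
By (9), this decays exponentially in $B$.

**Step 2: Most blocks that are not quiet contain a large error.** Choose $\delta'\in(0,\delta]$ such that
$$
NC_1\big((1+L)\delta'\big)^\theta\le\alpha/(4K).
$$
Call a time $t\ge1$ a *tie* if $\|G_j(y_t)-G(y_t)\|\le(1+L)\delta'$ for some $j\ne1$. Ties do not depend on the signal and are independent across times. By (7) with $e=0$, each has probability at most $\alpha/(4K)$. By Hoeffding's inequality, the probability of more than $\alpha B/2$ ties in $[s_0,s_B)$ decays exponentially in $B$.

Suppose that block $b$ contains no tie and is not quiet for $\sigma$. We claim that $\|e_t\|>\delta'$ for some $t\in[s_b,s_{b+1}]$. Otherwise $\|e_{s_b}\|\le\delta$, so $\sigma_t=j\ne1$ at some time $t$ in the block. Then (6) gives
$$
\|G_j(y_t)-G(y_t)\|\le\|e_{t+1}\|+L\|e_t\|\le(1+L)\delta',
$$
which makes $t$ a tie. This proves the claim.

**Step 3: Conclusion.** By the Borel–Cantelli lemma, almost surely and for all large $B$, the event $\mathcal E_B$ fails and there are at most $\alpha B/2$ ties in $[s_0,s_B)$. Fix such a realization.

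Given a large $T$, take the largest $B$ with $s_B<T$, and set $c:=\alpha\delta'^2/(8K)$. Then $B\ge T/(2K)$ and $s_{B_0}\ge cT$.

Consider any signal as in the theorem. By Step 1, more than $\alpha B$ of the blocks $B_0,\dots,B-1$ are not quiet for it. At least $\alpha B/2$ of them contain no tie. Each time belongs to at most two of the intervals $[s_b,s_{b+1}]$. Step 2 therefore gives at least $\alpha B/4$ times in $[s_{B_0},s_B]$ with $\|e_t\|>\delta'$. Thus
$$
\sum_{cT\le t<T}\|e_t\|^2\ge\alpha B\delta'^2/4\ge cT.
$$
This proves Theorem 3. ∎

## 6. Example

Consider the overdamped pendulum
$$
x_{t+1}=x_t+\tfrac14(u_t-\sin x_t)+w_t,\qquad\pi_1(x)=-\tfrac12x,\qquad\pi_2(x)=-2x.
$$
Since $-1/4\le(\sin x)/x\le1$, both closed loops satisfy $|G_i(x)|\le\frac{15}{16}|x|$. Assumption 2 therefore holds, and every supervisor is stable. The two maps are strictly increasing and have different linear growth rates, so Assumption 3 holds as well.

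The second candidate is δ-ES at every level, because $G_2'\in[1/4,3/4]$. For the first, write $G_1(x)=x-q(x)$ with $q(x)=\frac14(\sin x+x/2)$. The function $q$ is odd, has positive derivative on $(-2\pi/3,2\pi/3)$, and has negative derivative on $(2\pi/3,4\pi/3)$. Its minimum over $[2\pi/3,\infty)$ is
$$
W_c:=q(4\pi/3)=\frac\pi6-\frac{\sqrt3}8\approx0.307.
$$

Suppose that $W<W_c$. Choose $a\in(0,2\pi/3)$ with $\inf_{x\ge a}q(x)>W$. Trajectories of $\pi_1$ from a bounded set enter $[-a,a]$ in bounded time and remain there. On this interval, $0<G_1'<1$, so $\pi_1$ is δ-ES.

Suppose that $W>W_c$. A point slightly to the left of $4\pi/3$ is an equilibrium for a constant disturbance smaller than $W$, and $G_1'>1$ there. Hence $\pi_1$ is not δ-S.

It follows that $W^*=W^\dagger=W_c$. The minimax regret is $\Theta(\sqrt T)$ below $W_c$. Above $W_c$, it is $\Theta(T)$ from some initial state, although the candidates share the Lyapunov function $|x|$. For $W>q(2\pi/3)\approx0.478$, that initial state can be the origin: smaller disturbances can drive $\pi_1$ from $0$ to $\pi$ and hold it there, and $G_1'(\pi)=9/8$. Thus (3) holds with $\mathcal X_0=\{0\}$.

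The obstruction comes from the restriction to switching. A learner with unrestricted inputs could solve $g(x_t,u)=G_j(x_t^{(j)})$ and join trajectory $j$ in one step. Lazy Hedge would then give regret $O(\sqrt T)$ at every disturbance level.

## 7. Conclusion

For generic analytic plants, the incremental stability margin of the candidates is the threshold for no-regret switching control. Beyond it, leaving a candidate can be irreversible, even with complete knowledge of the plant and the disturbances. Restart costs remain an attainable benchmark.

Our results do not cover the levels $W\in[W^*,W^\dagger]$, which generically form at most a single point. The converse also uses analytic closed loops and disturbances that act on every state coordinate. Extending it to saturated controllers and low-rank disturbance channels remains open.

## Appendix A. Proof of Proposition 1

A function that vanishes at infinity is zero if it is periodic or constant along a direction. Hence, for $e\ne0$ and $v\ne0$, each of $\psi_e:=\phi(\cdot+e)-\phi$ and $\partial_v\phi$ has linearly independent components. By analyticity, their Gram matrices in $L^2$ of the unit ball are invertible.

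Condition (b) holds for $e=0$ because the closed loops are distinct. If it fails for some $i,j$ and $e\ne0$, then
$$
\Theta\psi_e\equiv G_i-G_j(\cdot+e).
$$
Inverting the Gram matrix expresses $\Theta$ as a smooth function of $e$. The image of this function is a null set, since $n<np$.

If (a) fails with $d=1$, then some $i$ and unit vectors $a,v$ satisfy
$$
a^\top\Theta\,\partial_v\phi\equiv-a^\top\partial_vG_i.
$$
This determines $a^\top\Theta$ as a smooth function of $(a,v)$. All such matrices $\Theta$ lie in a smooth image of a manifold of dimension $2(n-1)+(n-1)p<np$, which is again a null set. ∎

## Appendix B. Proof of Lemma 1

We use the following sublevel estimate (see Carbery et al., 1999). If $k\ge1$ and a smooth function $f$ satisfies $|f^{(k)}|\ge b>0$ on an interval, then the subset where $|f|\le\varepsilon$ has length at most $C_k(\varepsilon/b)^{1/k}$.

Fix $z_0\in Z$ and a point $\xi_0$ in the support of $\xi$. By the identity theorem, some component $f$ of $F$ has a nonzero Taylor series in $\xi$ at $(z_0,\xi_0)$. There are therefore a unit vector $v$ and an integer $k\ge0$ with $\partial_v^kf(z_0,\xi_0)\ne0$. This derivative is bounded away from zero on a product of two balls around $z_0$ and $\xi_0$.

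If $k=0$, then $\|F\|$ is bounded below there. If $k\ge1$, apply the sublevel estimate on each chord parallel to $v$ and use Fubini's theorem.

Finitely many such neighborhoods cover the product of $Z$ and the support. Hence there are $C$ and $k\ge1$ such that
$$
\sup_{z\in Z}\mathbb P\big[\|F(z,\xi)\|\le\varepsilon\big]\le C\varepsilon^{1/k},\qquad0<\varepsilon\le1.
$$
Integrating this tail proves the lemma for $\theta<1/k$. ∎

## Appendix C. Proof of Lemma 2

Partition $\mathcal D$ into $Q$ cells of diameter at most $r$. By (3), there are a level-$W'$ trajectory $z$ from $\mathcal X_0$ and times $s<t$ with
$$
\|D_1(z;s,t)\|>(ML^{d+1})^Q.
$$

Set $a_1=s$. Given $a_k$, let $b_k\le t$ be the last time at which $z$ is in the cell of $z_{a_k}$. If $b_k<t$, set $a_{k+1}=b_k+1$. No cell is selected twice, so the procedure stops within $Q$ stages.

It factors $D_1(z;s,t)$ into at most $Q$ products $D_1(z;a_k,b_k)$ and at most $Q$ single Jacobians. One of these products, say $D_1(z;a,b)$, therefore has norm greater than $ML^d$. Its length $K:=b-a$ exceeds $d$. Removing its first $d$ factors leaves a product of norm at least $M$.

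Let $\bar x$ follow $z$ before time $a$ and then repeat $z_a,\dots,z_{b-1}$ forever. Since $\|z_a-z_b\|\le r$, this is a level-$(W'+r)$ trajectory. Take $s_0:=a+K$. ∎

## Appendix D. Remaining Claims of Theorem 2

**The margins.** The inequality $W^*\le W^\dagger$ follows from the definitions. Assumption 2 at level $0$ gives $G_i(0)=0$ and $\|DG_i(0)^\tau\|\le1/2$. There is therefore $\varepsilon>0$ such that every product of $\tau$ Jacobians of $G_i$, taken at points of norm at most $\varepsilon$, has norm at most $3/4$. If $\beta W<\varepsilon$, trajectories from a bounded set stay in this ball after a bounded time. Every candidate is then δ-ES, so $W^*>0$.

**The lower bound in part 1.** Use the construction of Section 5.2 with $W'=0$ and $\mathcal X_0=\{x_0\}$. Take $\bar x$ to be the undisturbed trajectory of $\pi_1$, and use noise radius $r$ at all times $t\ge1$. The proof of (7) does not use the loop.

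The error $e_t=x_t^{(2)}-x_t^{(1)}$ is bounded by Assumption 2. By (7) and Jensen's inequality, $\mathbb E\|e_t\|^2\ge C_1^{-2/\theta_1}$ for $t\ge2$. For each large $T$, we can thus fix a realization with $\sum_{t<T}\|e_t\|^2\ge c'T$, where $c'>0$ is a constant.

Let $\epsilon_t$ be independent uniform signs, and take
$$
c_t(x,u)=\mu\,\epsilon_t\,e_t^\top(x-x_t^{(1)})
$$
with $\mu>0$ small enough for Assumption 1. The supervisor's expected cost is zero, because $x_t$ is independent of $\epsilon_t$. Also $J_1=0$ and $J_2=\mu\sum_t\epsilon_t\|e_t\|^2$. By the Khintchine and Cauchy–Schwarz inequalities, the regret averaged over the signs is
$$
\tfrac12\,\mathbb E|J_2|\ \ge\ \frac{\mu}{2\sqrt2}\Big(\sum_{t<T}\|e_t\|^4\Big)^{1/2}\ \ge\ \frac{\mu c'}{2\sqrt2}\sqrt T.
$$
Some fixed sign sequence attains at least this value.

**Part 3.** For rationals $0<p<q$, let $\Gamma_{p,q}$ be the set of admissible gains with
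$$
W^*(\gamma)<p<q<W^\dagger(\gamma).
$$
It suffices to show that each $\Gamma_{p,q}$ is countable.

Fix $\gamma\in\Gamma_{p,q}$. At level $p$, some closed loop $\gamma G_i$ fails to be δ-ES on some ball. Let $\mathcal K$ be the set of states that it can reach from this ball at level $p$. This set is bounded and forward invariant.

For every $t$, some level-$p$ trajectory $z$ in $\mathcal K$ has a $t$-step Jacobian product of norm greater than $1/2$. Otherwise, submultiplicativity would give exponential decay.

If $\gamma'>\gamma$ is sufficiently close to $\gamma$, every such trajectory satisfies
$$
\|z_{s+1}-\gamma'G_i(z_s)\|\le p+(\gamma'-\gamma)\sup_{\mathcal K}\|G_i\|\le q.
$$
It is therefore a level-$q$ trajectory for the gain $\gamma'$. Its Jacobian product for that gain has norm greater than $\frac12(\gamma'/\gamma)^t$, which is unbounded in $t$. Hence $W^\dagger(\gamma')\le q$, and $\gamma'\notin\Gamma_{p,q}$.

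Each point of $\Gamma_{p,q}$ is thus the left endpoint of an open interval that misses $\Gamma_{p,q}$. These intervals are pairwise disjoint, so $\Gamma_{p,q}$ is countable. ∎
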